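# How Much Can Flat-Direction Damping Add to Preconditioning? A Cube-Root Law on Noisy Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

The LITE optimizer of Zhu et al. raises two hyper-parameters along flat directions: the learning rate and the Hessian damping coefficient. The first change amounts to a new preconditioner. We determine how much the second can add, for positive definite quadratics with Hessian-aligned multiplicative noise and for methods with constant, positive semidefinite momentum weights. Time is measured by normalized cumulative loss, in the worst case over an arbitrary given set of Hessians.

Suppose that such a method has time $N$ in dimension $d$ at batch size $b$. It may use any number of momentum buffers, and its matrix weights need not commute with the Hessian. We prove that a fixed preconditioner with one scalar damping coefficient then has time
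$$O\big(N\min\{N^{1/3},\sqrt{1+d/b}\}\big).$$
We construct two-block landscapes on which LITE attains this gain against every fixed preconditioner. The exponent $4/3$ is therefore exact, and without noise the gain is at most an absolute constant. For block-diagonal Hessians, using only $q$ damping levels costs a factor $O(N^{1/(2q+1)})$ relative to tuning every block separately, and this is sharp for each fixed $q$. Against scalar momentum with arbitrarily many buffers, the largest gain has order $\log(2+d/b)$.

## 1 Introduction

Loss landscapes in language model pre-training have a few sharp directions and many flat ones, and several recent optimizers treat the two groups differently. LITE [1] multiplies the learning rate by $\chi$ in flat directions. It also replaces the single Hessian damping coefficient of Nesterov-type momentum by a pair: $\beta_1$ in sharp directions and $\beta_2\ge\beta_1$ in flat ones. Remark 2 of [1] observes that the preconditioner can absorb $\chi$ but cannot absorb $\beta_2$.

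That observation concerns the form of the update. Two issues about its speed are left open:

1. **No comparison with a retuned preconditioner.** The gradient bound in Theorem 2 of [1] depends on the two hyper-parameters only through the product $\chi\beta_2$. It does not tell us whether another preconditioner with one damping coefficient would do as well.
2. **No measure of the remaining room.** The binary sharp–flat split is named in [1] as a limitation. One could use more blocks, general damping matrices, or several momentum time scales, and the possible benefit is unknown.

We therefore ask:

- How large a speedup can direction-dependent damping give over the best fixed preconditioner?
- How much more can any refinement of it give?

We answer both questions for positive definite quadratics with Hessian-aligned noise (Assumption 1), constant positive semidefinite weights, and the cumulative-loss time (3). **The contributions** are as follows.

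- We prove a **unified lower bound** for matrix-valued momentum, with no commutation assumption (Theorem 1). Every fast method contains an explicit preconditioner whose spectrum limits that method's speed.
- We establish a **cube-root law**. A method of time $N$ gains at most $O(\min\{N^{1/3},\sqrt{1+d/b}\})$ over preconditioning with scalar damping (Theorem 2). LITE attains this gain, with the larger damping in the flat directions (Theorem 3).
- We find the **largest benefit of refinements**. On block-diagonal Hessians, going beyond two damping levels can gain a factor of order $N^{1/5}$ and no more (Theorem 4). Three scalar buffers match LITE up to a constant when its projection commutes with the Hessian, but no fixed number does so in general (Theorem 5).

## 2 Related Work

**Flat-Direction Enhancement.** Earlier methods enlarge the learning rate on flat coordinates or parameter blocks [2, 3], which changes only the preconditioner. LITE [1] also changes the damping, and its analyses of river-valley landscapes and quadratics are noise-free. Momentum in river valleys is studied further in [4]. We are not aware of an earlier bound on the advantage of direction-dependent Hessian damping over an optimally chosen preconditioner.

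**Momentum under Sampling Noise.** At small batch size, standard momentum may fail to accelerate least squares, and a larger weight on the current gradient restores acceleration [5–7]. Our two-term filter in Lemma 4(a) is an instance of that idea. Recent work studies batch-size trade-offs [8, 9] and the combination of preconditioning with momentum [10]. We use such methods as the baseline.

**Optimizers with Memory.** AggMo [11] and AdEMAMix [12] mix several moving averages. Yarotsky and Velikanov [13] characterize convergence of SGD with scalar memory by a total noise coefficient. Yarotsky [14] expresses that coefficient through Parseval's identity and accelerates SGD with geometrically spaced buffers. Lemma 1 adapts their criterion to matrix weights, and Lemma 4(b) uses a similar ladder of buffers. The bilinear transform and positive real functions are classical tools [15].

Noise-free lower bounds for restricted classes of matrix coefficients appear in [16]. They exhibit a hard Hessian of a given condition number. Theorem 1 applies to every Hessian and includes noise.

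## 3 Preliminary

**Notations.** The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only. We write $\preceq$ for the Loewner order, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm.

### 3.1 The Noise Model

**Assumption 1 (Hessian-Aligned Noise).** The loss is $f(w)=\frac12w^\top Hw$ on $\mathbb R^d$, with $H\succ0$. Conditionally on the past, the stochastic gradient $g_k$ has mean $Hw_k$, and
$$\frac{w_k^\top Hw_k}{b}\,H\preceq\operatorname{Cov}(g_k)\preceq\frac{2\,w_k^\top Hw_k}{b}\,H,\qquad b\in[1,\infty].$$

This holds for realizable least squares with $\mathcal N(0,H)$ features and batch size $b$, where the covariance is $((w^\top Hw)H+Hww^\top H)/b$. Such alignment is studied in [17] and is part of the motivation for the subspace estimator in [1]. The value $b=\infty$ means exact gradients, and upper bounds by multiples of $b$ are then vacuous.

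### 3.2 A Unified Discrete Formulation

A *method with $J$ terms* is an iteration
$$m_k^{(j)}=(1-\alpha_j)m_{k-1}^{(j)}+g_k,\qquad w_{k+1}=w_k-\sum_{j=1}^JA_jm_k^{(j)},\tag{1}$$
with $m_{-1}^{(j)}=0$, constants $\alpha_j\in(0,1]$, and constant symmetric matrices $A_j\succeq0$. A term with $\alpha_j=1$ is the current gradient, which supplies Hessian damping.

We use three special cases.

- An **isotropic method** has $A_j=a_jG$, for scalars $a_j\ge0$ and one preconditioner $G\succ0$. AdEMAMix with a frozen preconditioner is isotropic with two terms.
- A **baseline** is the two-term isotropic method $w_{k+1}=w_k-G(m_k+\beta g_k)$, with decay $\alpha$ and $\beta\ge0$. This is the formulation of [1, Section 4.1] with $G=\eta F^{-1}$ frozen.
- **LITE** uses complementary orthogonal projections $P,Q$ that commute with a fixed $F\succ0$:
$$w_{k+1}=w_k-\eta F^{-1}\big[P(m_k+\beta_1g_k)+\chi Q(m_k+\beta_2g_k)\big].\tag{2}$$

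### 3.3 Measuring Speed

The *time* of a method on a Hessian $H$, and on a nonempty set $\mathcal H$ of Hessians, is
$$\tau(H)=\sup_{w_0\ne0}\frac{\sum_{k\ge0}\mathbb Ef(w_k)}{f(w_0)},\qquad \tau(\mathcal H)=\sup_{H\in\mathcal H}\tau(H).\tag{3}$$

We always have $\tau\ge1$. If $\tau\le N$, a uniformly chosen iterate among the first $\lceil2N\rceil$ has expected loss at most $f(w_0)/2$. Conversely, a guarantee $\mathbb Ef(w_k)\le Ce^{-k/N}f(w_0)$ implies $\tau\le C(N+1)$.

All hyper-parameters, including the matrices, may depend on $\mathcal H$. The set describes the curvature that the optimizer has not resolved.

## 4 A Unified Lower Bound for Matrix-Valued Momentum

**Theorem 1.** *Suppose Assumption 1 holds and a method (1) has $\tau(\mathcal H)\le N$. Put $r=1/(4N)$ and*
$$G_N=\sum_j\frac{A_j}{2r\,(\alpha_j+(2-\alpha_j)r)}.$$
*Then $G_N\succ0$. For every $H\in\mathcal H$, the eigenvalues $x_1,\dots,x_d$ of $G_NH$ satisfy*
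$$1\le x_i\le16N^2,\qquad \sum_{i=1}^d\sqrt{x_i}\le76\,bN.$$

The proof is in Appendix A.1. In particular,
$$N\gtrsim\sqrt{x_{\max}/x_{\min}}+\frac1b\sum_i\sqrt{x_i/x_{\min}}.$$
The matrix $G_N$ does not depend on $H$. It is a positive combination of the $A_j$, so it inherits any linear structure that they share. For LITE, it is $F^{-1}$ with rescaled sharp and flat parts.

## 5 The Gain from Anisotropic Damping

For an integer $q\ge1$, define
$$\Gamma_q=\min\big\{N^{1/(2q+1)},\ (1+d/b)^{1/(2q)}\big\}.$$

### 5.1 An Upper Limit on the Gain

**Theorem 2.** *Suppose Assumption 1 holds and a method (1) has $\tau(\mathcal H)\le N$. Then some baseline, whose preconditioner is a multiple of $G_N$, satisfies*
$$\tau(\mathcal H)\lesssim N\,\Gamma_1=N\min\big\{N^{1/3},\sqrt{1+d/b}\big\}.$$

The proof is in Appendix A.3. When $b\ge d$, and in particular with exact gradients, matrix-valued damping gains at most a constant. In this model, any larger advantage of $\beta_2\neq\beta_1$ comes from sampling noise.

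### 5.2 LITE Attains the Limit

**Theorem 3.** *Let $1\le b<\infty$ and $1\le\gamma\le M^{1/3}$. There are a dimension $d\in[b\gamma^2,6b\gamma^2]$, a projection $P$, and a set $\mathcal H$ of Hessians with the following properties under Assumption 1.*

1. *All members of $\mathcal H$ have the same spectrum, and $\operatorname{Range}P$ is the top eigenspace of dimension $\lceil b\rceil+1$ for each of them.*
2. *LITE with $F=I$ and suitable $\eta$, $\alpha$, $\chi\ge1$, $\beta_1\asymp1$ and $\beta_2=\gamma^2\beta_1$ has $\tau(\mathcal H)\lesssim M$.*
3. *Every isotropic method with two terms, with any preconditioner $G\succ0$, has $\tau(\mathcal H)\gtrsim\gamma M$. If $G$ is a combination of $P$ and $I-P$, this bound holds for every single $H\in\mathcal H$.*

The proof is in Appendix A.4. Taking $\gamma=M^{1/3}$ separates time $M$ from time $M^{4/3}$. Smaller values of $\gamma$ show that the factor $\sqrt{1+d/b}$ is also sharp.

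**Intuition.** For target time $N$, write the damping as $\beta\asymp N/\ell$. A direction of relative curvature $x\ge1$ then uses about
$$\varphi_\ell(x)=\frac x\ell+\min\{x,\ell\}\tag{4}$$
of a total noise budget of order $bN$. The best order, $\sqrt x$, is reached at $\ell=\sqrt x$.

Now take $M=\gamma^3$. The flat block has about $b\gamma^2$ directions at $x=\gamma^2$, and the sharp block has about $b$ directions at $x=\gamma^6$. Each block also has one slow direction, at $x=1$, which prevents a rescaling of that block from helping. With its own $\ell$, each block uses about $b\gamma^3$. With a shared $\ell$, the two use at least $b\gamma^2\min\{\gamma^2,\ell\}+b\gamma^6/\ell\ge b\gamma^4$.

## 6 Theoretical Analysis of Refinements

### 6.1 Finer Partitions

Fix an orthogonal decomposition $\mathbb R^d=U_1\oplus\dots\oplus U_K$. A *block method* runs a baseline on each $U_n$, with preconditioner $\eta_nI$ and its own pair $(\alpha_n,\beta_n)$. It has *$q$ levels* if these pairs take at most $q$ values. The learning rates $\eta_n$ are unrestricted. In the coordinates $F^{1/2}w$, LITE is a block method with two levels.

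**Theorem 4.** *Suppose Assumption 1 holds, and let $q\ge1$.*

1. *Let every $H\in\mathcal H$ be block-diagonal. If some block method has $\tau(\mathcal H)\le N$, then a block method with $q$ levels and a common $\alpha$ has $\tau(\mathcal H)\lesssim N\Gamma_q$.*
2. *Let $b<\infty$ and $1\le\gamma\le M^{1/(2q+1)}$. There is a set of block-diagonal Hessians with $q+1$ blocks and $b\gamma^{2q}\le d\le3(q+1)b\gamma^{2q}$ on which some block method has time $\lesssim qM$. On this set, every block method with $q$ levels has time $\gtrsim\gamma M$.*

Thus the worst-case price is of order $N^{1/3}$ for one level and $N^{1/5}$ for two. It is bounded once there are logarithmically many levels.

### 6.2 Longer Memory

We next ask whether extra scalar buffers can replace direction-dependent damping.

**Theorem 5.** *Suppose Assumption 1 holds, and let $q\ge1$.*

1. *If a method (1) has $\tau(\mathcal H)\le N$, then an isotropic method with $q+1$ terms has $\tau(\mathcal H)\lesssim qN\Gamma_q$. In particular, some isotropic method has time $\lesssim N\log(2+d/b)$.*
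2. *If the Hessians are block-diagonal and the given method is a block method with $q$ levels, the bound in part 1 improves to $qN$.*
3. *Let $b<\infty$ and $1\le\gamma\le M^{1/(2q+1)}$. There is a set of Hessians with $b\gamma^{2q}\le d\le5(q+1)b\gamma^{2q}$ on which LITE has time $\lesssim qM$, while every isotropic method with $q+1$ terms has time $\gtrsim\gamma M/q^2$. If $\gamma=2$, every isotropic method with any number of terms has time $\gtrsim q^2M$, and $q\asymp\log(2+d/b)$.*

The proofs of Theorems 4 and 5 are in Appendices A.3 and A.4.

By part 2, three scalar buffers and a suitable preconditioner match LITE whenever $P$ commutes with the Hessians. Part 3 shows that this hypothesis cannot be dropped. In that example, sharp eigenvectors lean into $\operatorname{Range}Q$ by different angles, so the single coefficient $\beta_2$ produces many effective damping levels.

## 7 Conclusion

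On positive definite quadratics with Hessian-aligned noise, direction-dependent damping can reduce the time from $N^{4/3}$ to $N$. LITE attains this improvement, and no method of the form (1) exceeds it by more than a constant. On block-diagonal problems, refining two damping levels is worth at most order $N^{1/5}$.

These are extremal statements about constant hyper-parameters and nonnegative weights. They do not cover schedules, preconditioners learned during the run, or negative curvature, which is one motivation for LITE. They also do not measure the gain on actual language models. Extending the comparison to scheduled learning rates is a natural next step.

## References

[1] S. Zhu, R. Hu, M. Wang, M. Sun, X. Wang, K. Yuan, Z. Wen. Accelerating LLM pre-training through flat-direction dynamics enhancement. arXiv:2602.22681, 2026.

[2] M. Wang et al. Improving generalization and convergence by enhancing implicit regularization. NeurIPS, 2024.

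[3] J. Wang et al. The sharpness disparity principle in transformers for accelerating language model pre-training. ICML, 2025.

[4] M. Lu, Z. Bian, K. Wen, B. Wu, S. Chen, T. Wang, Z. Li. Towards understanding momentum acceleration in river-valley loss landscape. arXiv:2609.30957, 2026.

[5] P. Jain, S. Kakade, R. Kidambi, P. Netrapalli, A. Sidford. Accelerating stochastic gradient descent for least squares regression. COLT, 2018.

[6] R. Kidambi, P. Netrapalli, P. Jain, S. Kakade. On the insufficiency of existing momentum schemes for stochastic optimization. ICLR, 2018.

[7] C. Liu, M. Belkin. Accelerating SGD with momentum for over-parameterized learning. ICLR, 2020.

[8] D. Morwani, A. Meterez, P. Nair, S. Kakade. Compute efficiency and serial runtime tradeoffs for stochastic momentum methods. arXiv:2606.19179, 2026.

[9] J.-N. Wang, Z. Huang, K. Li, Z. Wang, L. Wu. Momentum in large-batch training: Polyak enlarges the critical batch size, Nesterov improves data efficiency. arXiv:2609.02728, 2026.

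[10] Preconditioning and momentum are all you need for high-dimensional linear regression. arXiv:2612.08755, 2026.

[11] J. Lucas, S. Sun, R. Zemel, R. Grosse. Aggregated momentum: stability through passive damping. ICLR, 2019.

[12] M. Pagliardini, P. Ablin, D. Grangier. The AdEMAMix optimizer: better, faster, older. ICLR, 2025.

[13] D. Yarotsky, M. Velikanov. SGD with memory: fundamental properties and stochastic acceleration. arXiv:2410.04228, 2024.

[14] D. Yarotsky. Corner gradient descent. arXiv:2504.12519, 2025.

[15] B. D. O. Anderson, S. Vongpanitlerd. *Network Analysis and Synthesis*. Prentice-Hall, 1973.

[16] Y. Arjevani. On lower and upper bounds in smooth strongly convex optimization: a unified approach via linear iterative methods. arXiv:1410.6387, 2014.

[17] L. Wu, M. Wang, W. Su. The alignment property of SGD noise and how it helps select flat minima: a stability analysis. NeurIPS, 2022.

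# Appendix

## A Proof

**Notations.** For a method (1) and a Hessian $H$, put
$$\sigma_j=\frac{\alpha_j}{2-\alpha_j},\qquad S_j=\frac{H^{1/2}A_jH^{1/2}}{4-2\alpha_j},\qquad S=\sum_jS_j,\qquad Y(s)=\sum_j\frac{S_j}{s+\sigma_j}.$$
The map $\alpha_j\mapsto\sigma_j$ is a bijection of $(0,1]$. We call $Y$ the *filter*. Define
$$Z(s)=sI+(1-s^2)Y(s)=(I-S)s+\sum_jS_j\frac{1+\sigma_js}{s+\sigma_j},\tag{5}$$
$$\Lambda(s)=\frac{1-s^2}{s}Y(s),\qquad T(s)=I-sZ(s)^{-1}=\Lambda(I+\Lambda)^{-1}.$$

Let $u_k=H^{1/2}w_k$, and let $\Phi_k$ be the matrix with $u_k=\Phi_ku_0$ under exact gradients. Set
$$B=\Big\|\sum_{k\ge0}\Phi_k^\top\Phi_k\Big\|,\qquad V=\sum_{k\ge1}\|\Phi_k-\Phi_{k-1}\|_F^2.$$
Throughout, $\epsilon_0$ denotes a sufficiently small positive absolute constant.

### A.1 Frequency-Domain Analysis

**Lemma 1.** *Suppose Assumption 1 holds.*

*(a) We have $\tau(H)\ge B$. If $\tau(H)<\infty$, then $V\le b$. If $V\le b/4$, then $\tau(H)\le2B$.*

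*(b) We have $B<\infty$ if and only if $(1+s)Z(s)^{-1}$ is bounded on $\operatorname{Re}s\ge0$. In that case $S\prec I$, and*
$$\sum_k\Phi_k^\top\Phi_k=\frac1{4\pi}\int_{\mathbb R}Z(it)^{-*}Z(it)^{-1}dt,\qquad V=\frac1\pi\int_{\mathbb R}\frac{\|T(it)\|_F^2}{1+t^2}\,dt.\tag{6}$$

*Proof.* Let $n_k=H^{-1/2}g_k-u_k$. Its conditional covariance lies between $\|u_k\|^2I/b$ and $2\|u_k\|^2I/b$. For the formal series $\hat u=\sum_k u_kz^{-k}$, iteration (1) reads
$$(z-1)\hat u=zu_0-\sum_j\frac{z\,H^{1/2}A_jH^{1/2}}{z-1+\alpha_j}(\hat u+\hat n).$$
Substituting $z=(1+s)/(1-s)$ gives $\hat u=\frac{1+s}2Z^{-1}u_0-T\hat n$. Hence
$$\sum_{k\ge0}\Phi_kz^{-k}=\frac{1+s}2Z^{-1},\qquad \sum_{k\ge1}(\Phi_k-\Phi_{k-1})z^{-k}=-T,\tag{7}$$
and
$$u_k=\Phi_ku_0+\sum_{i<k}(\Phi_{k-i}-\Phi_{k-i-1})n_i.$$

The $n_i$ are martingale differences. Therefore $\mathbb E\|u_k\|^2-\|\Phi_ku_0\|^2$ lies between one and two times
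$$\frac1b\sum_{i<k}\|\Phi_{k-i}-\Phi_{k-i-1}\|_F^2\;\mathbb E\|u_i\|^2.$$
Summing the lower estimate over all $k$ proves the first two claims of (a). Summing the upper estimate over finite ranges proves the third.

A sequence with a rational generating function is square-summable exactly when all poles lie in $|z|<1$. This gives the equivalence in (b). Parseval's identity, with $z=e^{i\omega}$ and $t=\tan(\omega/2)$, gives (6).

Finally, $Z(s)$ is symmetric and invertible for real $s\ge1$, and $Z(1)=I$. So $Z(s)\succ0$ there, and $I-S=\lim_{s\to\infty}Z(s)/s\succeq0$. This limit is invertible because $sZ(s)^{-1}$ is bounded. ∎

**Proof of Theorem 1.** Fix $H\in\mathcal H$. By Lemma 1, we have $B\le N$, $V\le b$ and $S\prec I$. Put
$$X=Y(r)/r=H^{1/2}G_NH^{1/2},$$
whose eigenvalues are the $x_i$.

*Range of the eigenvalues.* At $s=r$ we have $\sum_kz^{-2k}=(1+r)^2/(4r)$. Cauchy–Schwarz in (7) gives
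$$\|Z(r)^{-1}\|\le\sqrt{N/r}=1/(2r).$$
Since $Z(r)\succ0$, it follows that $Z(r)\succeq2rI$, and hence $X\succeq I$. Also $X\preceq S/r^2\preceq16N^2I$.

*The noise bound.* Fix $t>0$. Let $W_t\subset\mathbb C^d$ be spanned by the eigenvectors of $X$ with $r\sqrt{x_i}\ge t$. For $t\ge r$ we have $Y(t)\succeq(r/t)Y(r)=(r^2/t)X$. For $t\le r$ we have $Y(t)\succeq Y(r)\succeq tI$. In both cases,
$$v^*Y(t)v\ge t\|v\|^2\qquad(v\in W_t).$$

The Hermitian part of $(1+i)Y(it)$ is
$$\sum_jS_j\frac{\sigma_j+t}{\sigma_j^2+t^2}\succeq Y(t).\tag{8}$$
Thus $\|\Lambda(it)v\|\ge\|v\|/\sqrt2$ on $W_t$. For $y=(I+\Lambda(it))v$, this yields
$$\|T(it)y\|=\|\Lambda(it)v\|\ge\frac{\|y\|}{1+\sqrt2}.$$
The matrix $I+\Lambda(it)$ is invertible, so $\|T(it)\|_F^2\ge\frac16\dim W_t$.

Since $r\sqrt{x_i}\le1$ for all $i$, equation (6) gives
$$b\ge V\ge\frac1{6\pi}\int_0^1\dim W_t\,dt=\frac r{6\pi}\sum_i\sqrt{x_i}.$$
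The claim follows from $24\pi<76$. ∎

### A.2 Dynamics of a Single Direction

Consider a nonzero scalar filter $Y(s)=\sum_jc_j/(s+\sigma_j)$, with $c_j\ge0$ and $c=\sum_jc_j$. The function $E(t)=tY(t)$ is increasing and concave, with
$$E(0)=0,\qquad E'(t)=\sum_j\frac{c_j\sigma_j}{(t+\sigma_j)^2}.$$
Define the *frequency* $\Omega>0$, the *damping* $D$, and the *noise cost* $v$ by
$$Y(\Omega)=\Omega,\qquad D=E'(\Omega),\qquad v=\Omega^2/D.$$
Concavity gives $D\le\Omega\le v$. We also have $\Omega^2=E(\Omega)\le c$.

**Lemma 2.** *Consider the scalar system with filter $Y$.*

*(a) If $B<\infty$, then $B\gtrsim1/D$ and $V\gtrsim v$.*

*(b) If $c\le1/4$, then $B\lesssim1/D$, $V\lesssim v$, and $|Z(it)|\gtrsim(D/\Omega)(\Omega+|t|)$.*

*The constants do not depend on the number of terms.*

*Proof.* In both cases $c<1$, so $\Omega<1$. By (5), $\operatorname{Re}Z>0$ on the closed right half-plane, and $(1+s)/Z$ is bounded there. Put
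$$R(t)=\operatorname{Re}Z(it)=\sum_jc_j\sigma_j\frac{1+t^2}{\sigma_j^2+t^2}.$$
As $|t|$ grows, $R(t)$ is nonincreasing and $t^2R(t)$ is nondecreasing. Moreover, $D\le R(\Omega)\le4D$.

Poisson's formula for $1/Z$ gives
$$\frac1{1+\Lambda(s)}=\int_{\mathbb R}\frac{s^2}{s^2+t^2}\,d\nu(t)\quad(s>0),\qquad d\nu=\frac{R(t)\,dt}{\pi|Z(it)|^2}.\tag{9}$$
Letting $s\to\infty$ shows that $\nu$ has mass $1/(1-c)$.

(a) We have $0<\Lambda(\Omega)\le1$ and $\Lambda(\Omega/2)\ge3/2$. Subtracting (9) at these two points gives
$$\frac1{10}\le\int\frac{3\Omega^2t^2}{(\Omega^2+t^2)(\Omega^2+4t^2)}\,d\nu\le3\int\min\Big\{\frac{t^2}{\Omega^2},\frac{\Omega^2}{t^2}\Big\}\,d\nu.$$
The two monotonicity properties of $R$ now imply
$$\int\frac{\min\{1,\Omega^2/t^2\}}{|Z(it)|^2}\,dt\ge\frac{\pi}{120D}.\tag{10}$$
By (6), this gives $B\gtrsim1/D$.

Next, $|T(it)|=(1+t^2)|Y(it)|/|Z(it)|$. By (8),
$$\sqrt2\,|Y(it)|\ge Y(|t|)\ge\Omega\min\{1,\Omega/|t|\}.$$
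So (6) and (10) also give $V\gtrsim\Omega^2/D$.

(b) For $|t|\le4\Omega$, we have $|Z(it)|\ge R(t)\ge D/16$. The mass bound on $\nu$ then yields
$$\int_{|t|\le4\Omega}|Z(it)|^{-2}dt\lesssim1/D.$$
For $|t|\ge4\Omega$,
$$|Z(it)-it|\le\sqrt2(1+t^2)Y(|t|)\le\sqrt2(\Omega+c|t|)\le|t|/\sqrt2,$$
so $|Z(it)|\ge|t|/4$. These estimates prove the pointwise bound and $B\lesssim1/D$.

On the first range, $|T|^2\le2+32\Omega^2/|Z|^2$. On the second, $|T|\lesssim\Omega/|t|+c$. Therefore $V\lesssim\Omega+\Omega^2/D+c^2$. Since $c\le(1+\Omega)Y(\Omega)\le2\Omega$ and $\Omega\le v$, we obtain $V\lesssim v$. ∎

An isotropic method splits, in an orthonormal eigenbasis of $H^{1/2}GH^{1/2}$, into scalar systems with filters $\lambda_iY$. Here $Y$ is one fixed scalar filter, and the *gains* $\lambda_i$ are the eigenvalues of $GH$. We have $B=\max_iB_i$ and $V=\sum_iV_i$. A block method on a block-diagonal Hessian splits in the same way, with one filter per level.

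For a fixed $Y$, write $\Omega(\lambda),D(\lambda),v(\lambda)$ for the quantities of $\lambda Y$. They are continuous in $\lambda>0$ and satisfy $\Omega^2=\lambda E(\Omega)$ and $v=E(\Omega)/E'(\Omega)$. It follows that
$$\Omega\text{ and }v\text{ are increasing},\qquad \Omega(x\lambda)\ge\sqrt x\,\Omega(\lambda)\quad(x\ge1).\tag{11}$$

If $Y$ has $J$ terms, we say that term $j$ *dominates at* $\lambda$ when it contributes at least a fraction $1/J$ of $E'(\Omega(\lambda))$. Some term dominates at every gain.

**Lemma 3.** *If term $j$ dominates at $\lambda$, then*
$$v(\lambda)\ge\frac{\sigma_jE(\Omega(\lambda))}{Jc_j},\qquad v(\lambda)\ge\frac{\lambda c_j}{J\sigma_j}.\tag{12}$$
*If one term dominates at both $\lambda$ and $\lambda'$, then*
$$J^2\,v(\lambda)\,v(\lambda')\ge\frac{\lambda'}\lambda\,\Omega(\lambda)^2.\tag{13}$$

*Proof.* Domination gives $E'(\Omega)\le Jc_j\sigma_j/(\Omega+\sigma_j)^2\le Jc_j/\sigma_j$, which proves the first bound. For the second, use $v=\lambda Y(\Omega)^2/E'(\Omega)$ and $Y(\Omega)\ge c_j/(\Omega+\sigma_j)$. Multiplying the first bound at $\lambda$ by the second at $\lambda'$ gives (13). ∎

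### A.3 Construction of the Competing Methods

**Lemma 4.** *Let $0<r\le1$ and $x\ge1$.*

*(a) Let $\ell\in[1,\infty]$ and $x(r^2+r/\ell)\le1/4$. The filter*
$$x\Big(\frac{r^2}{s+r}+\frac{r/\ell}{s+1}\Big)\tag{14}$$
*has $D\gtrsim r$ and $v\lesssim r\varphi_\ell(x)$. If $x\le\ell^2$, it also has $\Omega\asymp r\sqrt x$ and $D\gtrsim r(1+x/\ell)$.*

*(b) Let $\ell_1,\dots,\ell_q\in[1,1/r]$ and $8xr^2\le1$. The filter*
$$xr^2\Big(\frac1{s+r}+\frac1q\sum_{p=1}^q\frac1{s+r\ell_p}\Big)\tag{15}$$
*has $D\gtrsim r$ and $v\lesssim qr\min_p\varphi_{\ell_p}(x)$.*

*Proof.* For both filters, $\Omega(\Omega+r)\ge xr^2$, and so $\Omega\ge r\sqrt x/2$.

(a) We have $\Omega^2\le xr^2+xr\Omega/\ell$. Hence
$$\Omega\le r\sqrt x+rx/\ell,\qquad D\gtrsim xr^3/\Omega^2+xr/\ell.$$
If $x\le\ell^2$, then $\Omega\asymp r\sqrt x$ and $D\gtrsim r(1+x/\ell)$, so $v\lesssim r\min\{x,\ell\}$. If $x\ge\ell^2$, then $\Omega\le2rx/\ell$ and $D\gtrsim rx/\ell\ge r$, so $v\lesssim rx/\ell$.

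(b) Here $\Omega^2\le2xr^2$. For each $p$,
$$D\gtrsim r\Big(1+\frac1q\,\frac{x\ell_p}{x+\ell_p^2}\Big).$$
Thus $v\lesssim qr\min\{x,\ x/\ell_p+\ell_p\}\le qr\varphi_{\ell_p}(x)$. ∎

Filter (14) is a baseline with
$$\alpha=\frac{2r}{1+r},\qquad \beta=\frac{1+r}{2r\ell}.\tag{16}$$
Lemmas 1, 2 and 4 give the following rule. Suppose direction $i$ has filter (14) with parameters $(x_i,\ell_i)$, and
$$\max_i\big(\sqrt{x_i}+x_i/\ell_i\big)\lesssim N',\qquad \sum_i\varphi_{\ell_i}(x_i)\lesssim bN'.\tag{17}$$
Then the choice $r=\epsilon_0/N'$ gives $\tau\lesssim N'$.

**Lemma 5.** *Let $N\ge1$ and $\Gamma=\Gamma_q$. There is a map $\ell\mapsto\hat\ell$ from $[1,N]$ to a set of at most $q$ points in $[1,N]$ such that $\hat\ell\ge\ell/\Gamma$ and*
$$\sum_{i=1}^d\varphi_{\hat\ell_i}(x_i)\le2\Gamma\sum_{i=1}^d\varphi_{\ell_i}(x_i)+b\Gamma N$$
*for all $x_i\ge1$ and $\ell_i\in[1,N]$.*

*Proof.* Use the points $N\Gamma^{1-2p}$ for $1\le p\le q$. Each $\ell\ge N\Gamma^{-2q}$ is within a factor $\Gamma$ of one of them. Mapping it there multiplies $\varphi_\ell$ by at most $\Gamma$.

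Map every smaller $\ell$ to $\hat\ell=N\Gamma^{1-2q}$. This adds at most $\min\{x,\hat\ell\}$ to $\varphi_\ell(x)$. If $\Gamma^{2q+1}=N$, then $\hat\ell=\Gamma^2$, and
$$\min\{x,\hat\ell\}\le\Gamma\sqrt x\le\Gamma\varphi_\ell(x).$$
Otherwise $\Gamma^{2q}=1+d/b$, and the additions total at most $d\hat\ell\le b\Gamma N$. ∎

**Proof of Theorem 2 and Theorem 5(1).** Use the preconditioner $G_N$, so that the gains are the $x_i$ of Theorem 1. Put $\ell_i=\min\{\sqrt{x_i},N\}$. Then
$$x_i/\ell_i\le16N,\qquad \sum_i\varphi_{\ell_i}(x_i)\le5\sum_i\sqrt{x_i}\lesssim bN.$$
By Lemma 5, the pairs $(x_i,\hat\ell_i)$ satisfy (17) with $N'=N\Gamma_q$. The $q$ possible values of $\hat\ell_i$ do not depend on $H$.

For $q=1$, all directions use the same $\hat\ell$, so (14) defines a baseline. This proves Theorem 2.

For general $q$, use (15) with these $q$ values and $r=\epsilon_0/(qN')$. Lemmas 1, 2 and 4(b) give time $\lesssim qN'$. Finally, $q=\lceil\log(2+d/b)\rceil$ gives $\Gamma_q\le\sqrt e$. ∎

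**Lemma 6.** *Suppose a block method has $\tau(\mathcal H)\le N$ on block-diagonal Hessians. For each of its levels there are $\lambda_0>0$ and $\ell\in[1,N]$, independent of $H$, such that every gain $\lambda=x\lambda_0$ occurring at that level satisfies*
$$1\le x\lesssim N\ell,\qquad \varphi_\ell(x)\lesssim Nv(\lambda).$$

*Proof.* The level has filter $c_1/(s+\sigma)+c_2/(s+1)$. By Lemmas 1 and 2, every occurring gain satisfies
$$1/N\lesssim D(\lambda)\le\Omega(\lambda)\le\sqrt{\lambda(c_1+c_2)}<1.$$
Let $\lambda_0$ be the infimum of these gains over $\mathcal H$. Then $\lambda_0>0$, and $D_0:=D(\lambda_0)\gtrsim1/N$ by continuity. By (11), $x\le D_0^{-2}\lesssim N^2$.

Put $\ell'=D_0/(\lambda_0c_2)\in(0,\infty]$. Then $x/\ell'=\lambda c_2/D_0\lesssim N$.

If the second term dominates at $\lambda$, we apply (12) with $E(\Omega(\lambda))\ge\Omega(\lambda_0)^2/\lambda_0\ge D_0^2/\lambda_0$. This gives
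$$v(\lambda)\ge\tfrac12D_0\max\{\ell',x/\ell'\}.$$
Otherwise the first term dominates at $\lambda$. Its share of $E'(t)$ is nonincreasing in $t$, because $\sigma\le1$. So it also dominates at $\lambda_0$, and (13) gives $v(\lambda)\ge xD_0/4$.

In both cases,
$$Nv(\lambda)\gtrsim\min\{x,\ \ell'+x/\ell'\}.$$
Let $\ell$ be the point of $[1,N]$ closest to $\ell'$. We always have $\varphi_\ell(x)\le2x$. We also have $\varphi_\ell(x)\lesssim\ell'+x/\ell'$: this is immediate for $\ell'\le N$, and it follows from $x\lesssim N^2$ for $\ell'>N$. Finally, $x\lesssim N\min\{\ell',N\}\le N\ell$. ∎

**Proof of Theorem 4(1) and Theorem 5(2).** Divide each block's preconditioner by the $\lambda_0$ of its level, so that the gains become the $x_i$ of Lemma 6. Lemmas 1 and 2 give $\sum_iv(\lambda_i)\lesssim b$ for the original method. Hence, for every $H\in\mathcal H$,
$$x_i\lesssim N\ell_i\le N^2,\qquad \sum_i\varphi_{\ell_i}(x_i)\lesssim bN,$$
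where $\ell_i$ is constant on each block and does not depend on $H$.

For Theorem 4(1), replace $\ell_i$ by $\hat\ell_i$ and use (14). By Lemma 5, condition (17) holds with $N'=N\Gamma_q$. By (16), the resulting method has a common $\alpha$ and at most $q$ values of $\beta$.

For Theorem 5(2), the $\ell_i$ already take at most $q$ values. Use them in (15) with $r=\epsilon_0/(qN)$, and apply Lemmas 1, 2 and 4(b). ∎

### A.4 Hard Landscapes

Fix $b<\infty$, $K\ge2$, $\gamma\ge1$ and $M\ge\gamma^{2K-1}$. For $1\le n\le K$, set
$$y_n=M\gamma^{-2(K-n)},\qquad d_n=\lceil bM/y_n\rceil.$$
Then $y_1\ge\gamma$, $y_{n+1}=\gamma^2y_n$, and $bM\le d_ny_n\le2bM$.

We say that a pair $(G,H)$ *has scale $n$* if at least $d_n$ eigenvalues of $GH$ are at least $y_n^2\lambda_{\min}(GH)$.

**Lemma 7.** *Consider an isotropic method with preconditioner $G$, and suppose that $B<\infty$ and $V\le b$ on $H$.*

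*(a) If the method has $J$ terms and $(G,H)$ has $J$ of the scales, then $B\gtrsim\gamma M/J^2$.*

*(b) If $\gamma=2$ and $(G,H)$ has all $K$ scales, then $B\gtrsim K^2M$, for any number of terms.*

*Proof.* Let $\lambda_0=\lambda_{\min}(GH)$ and $y_0=1$. Write $\Omega_n,D_n,v_n$ for the quantities at gain $y_n^2\lambda_0$. Lemma 2 gives
$$B\gtrsim1/D_0,\qquad \sum_iv(\lambda_i)\lesssim b,\tag{18}$$
where the sum runs over the eigenvalues of $GH$.

(a) Among the index $0$ and the $J$ scales, two indices $n<n'$ share a dominating term.

If $n=0$, then (13) and $\Omega_0^2=v_0D_0$ give
$$v_{n'}/y_{n'}\ge y_{n'}D_0/J^2\ge\gamma D_0/J^2.$$
If $n\ge1$, then (13) and (11) give
$$J^2v_nv_{n'}\ge y_{n'}^2\Omega_0^2\ge\gamma^2y_ny_{n'}D_0^2.$$

In either case, one of the scales, say $p$, has $v_p/y_p\ge\gamma D_0/J^2$. Since $v$ is increasing, (18) yields
$$b\gtrsim d_pv_p\ge bM\gamma D_0/J^2.$$
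Together with $B\gtrsim1/D_0$, this proves (a).

(b) Put $e_n=E(\Omega_n)/E(\Omega_0)$. This sequence is increasing, with $e_0=1$ and $\Omega_n=y_n\Omega_0\sqrt{e_n}$. In particular, $\Omega_n\ge2\Omega_{n-1}$. Concavity gives $E(\Omega_n)-E(\Omega_{n-1})\ge\Omega_nE'(\Omega_n)/2$. Therefore
$$\sum_{n=1}^K\frac{y_n}{v_n}\le\frac2{\Omega_0}\sum_{n=1}^K\frac{e_n-e_{n-1}}{e_n^{3/2}}\le\frac2{\Omega_0}\int_1^\infty u^{-3/2}du=\frac4{\Omega_0}.$$
By Cauchy–Schwarz, $\sum_nv_n/y_n\ge K^2D_0/4$.

Set $d_{K+1}=0$, so that $d_n-d_{n+1}\ge bM/(2y_n)$ for all $n$. Sorting the eigenvalues in decreasing order gives
$$\sum_iv(\lambda_i)\ge\sum_n(d_n-d_{n+1})v_n\ge bMK^2D_0/8.$$
Now apply (18). ∎

**The aligned landscapes.** Let $\dim U_n=d_n+1$. Then $b\gamma^{2K-2}\le d\le3Kb\gamma^{2K-2}$. Choose numbers $h_n>0$ with $h_{n+1}>h_ny_n^2$. Let $\mathcal H$ consist of all block-diagonal Hessians whose restriction to $U_n$ has one eigenvalue $h_n$ and $d_n$ eigenvalues $h_ny_n^2$. The blocks are thus ordered from flat to sharp. The *slow vector* of each block, which is the eigenvector for $h_n$, is arbitrary.

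*A fast block method.* On $U_n$, use the preconditioner $I/h_n$ and the filter (14) with $\ell=y_n$. The gains are $1$ and $y_n^2$. This block contributes at most $2+2d_ny_n\le6bM$ to the sum in (17). So $r=\epsilon_0/(KM)$ gives
$$\tau(\mathcal H)\lesssim KM.\tag{19}$$

*Every preconditioner meets all scales.* Given $G\succ0$, let $\phi_n$ be the maximum of $w^\top G^{-1}w$ over unit vectors $w\in U_n$. Choose a maximizer as the slow vector of $U_n$.

The eigenvalues of $GH$ are the min–max values of the quotient $w^\top Hw/w^\top G^{-1}w$. The slow vector shows that $\lambda_{\min}(GH)\le h_n/\phi_n$. On its orthogonal complement in $U_n$, which has dimension $d_n$, the quotient is at least $y_n^2h_n/\phi_n$. Hence $(G,H)$ has scale $n$, for every $n$.

If $G$ is a scalar on each block, every unit vector is a maximizer. The conclusion then holds for all $H\in\mathcal H$.

**Proof of Theorem 3.** Take $K=2$, and let $P$ project onto $U_2$. By (16), the method in (19) is LITE with
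$$\chi=\frac{h_2}{h_1},\qquad \beta_1=\frac{1+r}{2rM}\asymp1,\qquad \beta_2=\gamma^2\beta_1.$$
Now consider a two-term isotropic method with finite time. Choose $H$ so that $(G,H)$ has both scales. Lemma 1 and Lemma 7(a) give $\tau(H)\ge B\gtrsim\gamma M$. ∎

**Proof of Theorem 4(2).** Take $K=q+1$. The upper bound is (19).

A block method with $q$ levels uses the same pair $(\alpha,\beta)$ on two blocks $U_n$ and $U_{n'}$. On $U_n\oplus U_{n'}$ it is isotropic with two terms, and its preconditioner is a scalar on each block. By the min–max argument above, the restriction has scales $n$ and $n'$. Its values of $B$ and $V$ are at most those of the full system. Lemma 1 and Lemma 7(a), with $J=2$, give $\tau\gtrsim\gamma M$. ∎

**Proof of Theorem 5(3).** Take $K=q+1$ and $r=\epsilon_0/(KM)$.

*The landscape.* For $y\ge1$, consider a plane with Hessian $\operatorname{diag}(2y^2,1)$. Put $\vartheta=(2y)^{-1/2}$ and $\varrho=\sqrt{1-\vartheta^2}$. On this plane, let $Q$ project onto $(\vartheta,\varrho)$ and let $P$ project onto $(\varrho,-\vartheta)$.

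Let $H_0$ be the direct sum of $d_n$ such planes with $y=y_n$, for each $n$, and one extra line. The line lies in $\operatorname{Range}P$ and has curvature $1$. Then $d=1+2\sum_nd_n$, which is in the stated range. Let $\mathcal H$ be the set of conjugates of $H_0$ by orthogonal matrices that commute with $P$.

*The method.* For an absolute constant $\delta\in(0,1]$ chosen below, use the filter
$$Y(s)=\frac{r^2H}{s+r}+\frac{\delta r\,H^{1/2}QH^{1/2}}{s+1}.$$
This is LITE with $F=I$, $\chi=1$, $\beta_1=0$ and $\beta_2>0$. Its values of $B$ and $V$ are the same throughout $\mathcal H$, so it suffices to treat $H_0$.

On one plane, $H^{1/2}(\vartheta,\varrho)^\top=(\sqrt y,\varrho)^\top$. The diagonal entries $Z_{11},Z_{22}$ are the scalar functions $Z$ of filter (14), with
$$(x,\ell)=(2y^2,\ 2y/\delta)\qquad\text{and}\qquad(x,\ell)=\big(1,\ 1/(\delta\varrho^2)\big)$$
respectively. Both pairs have $x\le\ell^2$. Lemmas 4(a) and 2(b) give, with constants independent of $\delta$,
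$$|Z_{11}(it)|\gtrsim\delta(ry+|t|),\qquad |Z_{22}(it)|\gtrsim r+|t|.$$

The off-diagonal entry is $Z_{12}(s)=(1-s)\delta r\varrho\sqrt y$. Since $(ry+|t|)(r+|t|)\ge r^2y(1+t^2)$, the ratio $\zeta=Z_{12}^2/(Z_{11}Z_{22})$ satisfies $|\zeta(it)|\lesssim\delta$. Fix $\delta$ so that $|\zeta(it)|\le1/2$. The ratio is bounded and analytic on the right half-plane, so the same bound holds there.

The $2\times2$ inverse formula now gives
$$|(Z^{-1})_{ij}|\le2\,|Z_{ii}Z_{jj}|^{-1/2}\qquad(\operatorname{Re}s\ge0).$$
Thus $(1+s)Z^{-1}$ is bounded on the right half-plane, and $\|Z(it)^{-1}\|\lesssim1/(r+|t|)$. By Lemma 1(b), $B\lesssim1/r$.

Put $a(t)=ry\sqrt{1+t^2}/|t|$. The formula for $Y$ gives $\|\Lambda(it)\|\lesssim a+a^2$. We have $T=I-sZ^{-1}=\Lambda\,sZ^{-1}$, and $\|sZ^{-1}\|\lesssim1$ on the imaginary axis. Hence $\|T(it)\|\lesssim\min\{1,a(t)\}$, and (6) gives $V\lesssim ry$ for this plane.

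The extra line has filter (14) with $x=1$ and $\ell=\infty$, so it has $B\lesssim1/r$ and $V\lesssim r$. In total, $V\lesssim rKbM$, which is at most $b/4$ for small $\epsilon_0$. Lemma 1 gives $\tau(\mathcal H)\lesssim KM$.

*The lower bounds.* Given $G\succ0$, let $\phi$ be the maximum of $w^\top G^{-1}w$ over unit vectors in $\operatorname{Range}P$. Choose $H\in\mathcal H$ whose extra line contains a maximizer. Then $\lambda_{\min}(GH)\le1/\phi$.

For each $n$, the vectors $(\varrho,-\vartheta)$ of the $d_n$ planes with $y=y_n$ span a $d_n$-dimensional subspace of $\operatorname{Range}P$. On this subspace,
$$w^\top Hw\ge2\varrho^2y_n^2\|w\|^2\ge y_n^2\|w\|^2,\qquad w^\top G^{-1}w\le\phi\|w\|^2.$$
So $(G,H)$ has all $K$ scales, and Lemmas 1 and 7 give both lower bounds. For $\gamma=2$ we have $d\asymp b\,4^q$, and hence $q\asymp\log(2+d/b)$. ∎
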